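# The Optimal Damping Factor of Personalized PageRank for Recovering a Small Community

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the damping factor $\alpha$ that minimizes the misclassification error of Personalized PageRank on an Erdős–Rényi graph with a small, denser planted subgraph. If the subgraph has $m=o(n)$ nodes, contains $k$ seeds and is $\rho$ times denser than the background, the answer is $\frac{1-\alpha}{\alpha}=\frac km\frac{\log\rho}{\rho-1}$. We obtain the sharp threshold for exact recovery and, unless the seeds have fewer neighbours than the subgraph has nodes, the error exponent. The mean-field choice $\alpha\approx1/2$ can miss almost the whole subgraph when the optimal choice makes no mistake. In the critical regime we also find the best diffusion with non-negative weights, which is a two-step lazy walk.

## 1 Introduction

Personalized PageRank (PPR) is the stationary law of a walker who follows a random edge with probability $\alpha$ and otherwise jumps back to a seed node [11]. In local graph clustering one ranks the nodes by PPR, often after dividing by the degrees, and keeps the top of the list [3].

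Avrachenkov, Kadavankandy and Litvak [4] studied PPR on an Erdős–Rényi graph $G(n,p)$ with a planted $G(m,q)$ containing $k$ seeds. They proved concentration around a mean-field model when $kp=\omega(\log n)$. They then chose $\alpha$ to maximize the gap between the mean-field values inside and outside the community. This choice does not depend on $k$ and tends to $1/2$ as $m/n\to0$. They also singled out the case $m=o(n)$ and explored it numerically. A gap between means ignores fluctuations, so we ask: *which damping factor minimizes the number of misclassified nodes, and how small can this number be?*

Separation of means is also the criterion for choosing $\alpha$ in [14], for dense block models, and in [6], for sparse directed ones. In [15] variances are taken into account through $L^2$ bounds, which leads to large $\alpha$ and to walk weights that initially increase. Entrywise approximations of PPR appear in [5], for restart distributions with entries $O(1/n)$, and in [7], where they give a sufficient condition for exact recovery. We know of no earlier error-optimal damping factor, or matching recovery threshold, for this model.

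In the present work we show that, simultaneously for all $\alpha$, the PPR of a node is essentially its degree plus a multiple of its number of seed neighbours. With $\rho=q/p$, the choice

$$\frac{1-\alpha^*}{\alpha^*}=\frac km\cdot\frac{\log\rho}{\rho-1}\tag{1}$$

turns this combination into a log-likelihood ratio, and no other choice does better. In particular, if $knp=\omega(m)$, the threshold for recovering almost all of the community is

$$kp\,(\rho\log\rho-\rho+1)+\frac{m^2(q-p)^2}{2np}=\log\frac nm .$$

Every fixed $\alpha<1$ loses the second term entirely, and so does division by the degrees, for any $\alpha$. In the critical regime, arbitrary non-negative walk weights can multiply the second term by $\rho^2$, and by no more.

Our optimality statements concern diffusions only. Belief propagation recovers slightly sublinear communities in sparse graphs at a smaller signal strength [10], and our likelihood ratio is essentially the first iteration of the seeded belief propagation in [12]. Chernoff-type recovery thresholds are familiar from [2]. We use the leave-one-out method of [1, 8].

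Section 2 introduces the model, and Section 3 proves the expansion of PPR. Section 4 establishes the optimality of $\alpha^*$, and Section 5 shows what other choices lose. Section 6 treats general walk weights. Examples follow in Section 7 and open questions in Section 8.

## 2 Graph model and notations

The graph $G$ has nodes $1,\dots,n$, community $\mathcal C=\{1,\dots,m\}$ and seeds $\mathcal S=\{1,\dots,k\}$. Distinct nodes $i,j$ are joined independently with probability $p_{ij}$, which is $q$ if both lie in $\mathcal C$ and $p$ otherwise. We fix $\rho>1$ and $\xi>0$ and assume throughout that

$$q=\rho p,\qquad p\to0,\qquad np=\omega(\log n),\qquad n^{\xi}\le m=o(n),\qquad 1\le k\le m/2 .$$

We call the nodes of $\mathcal C\setminus\mathcal S$ *inner* and the nodes outside $\mathcal C$ *outer*.

Let $A$ be the adjacency matrix, $d_i$ the degrees, $\mathrm{vol}=\sum_i d_i$ and $P_{ij}=A_{ij}/d_i$. Let $N_i$ be the number of seeds adjacent to $i$. With $\nu$ uniform on $\mathcal S$,

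$$\pi(\alpha)=(1-\alpha)\sum_{\ell\ge0}\alpha^\ell\,\nu P^\ell .$$

Given a score, we select the $m-k$ non-seed nodes with the largest scores, breaking ties arbitrarily. The *error* is the fraction of selected nodes that are outer. It equals the fraction of inner nodes missed. We write $\mathcal E(\alpha)$ for the error of $\pi(\alpha)$.

Put

$$\bar d=np,\quad \mu=kp,\quad \beta=(\rho-1)\frac mn,\quad \lambda=\beta^2\bar d=\frac{m^2(q-p)^2}{np},$$

$$L=\log\frac nm,\qquad H=\mu+\lambda+L,\qquad \sigma=\sqrt{\bar dH}.$$

Then $H\to\infty$, $H=o(\bar d)$ and $\beta\bar d\le\sigma$. Our results are expressed through

$$\psi(t)=\mu\big(\rho^t-1-t(\rho-1)\big)-\frac\lambda2\,t(1-t),\qquad J=\max_{0\le t\le1}\{-\psi(t)-(1-t)L\},$$

$$\Delta=\psi'(1)=\mu(\rho\log\rho-\rho+1)+\lambda/2 .$$

The function $\psi$ is convex and vanishes at $0$ and $1$. Hence $J\ge0$, with $J>0$ exactly when $\Delta>L$. Taking $t=1/2$ shows that $H=\Theta(J+L)$.

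The letter $K$ denotes a constant that may change from line to line, and a.a.s. means with probability tending to one. All $o(\cdot)$ terms are deterministic and uniform over nodes and over $\alpha$.

We use Bernstein's inequality in the following form. If $X$ is a sum of independent variables bounded by $u$ in absolute value, then with probability at least $1-n^{-5}$,

$$|X-\mathbb EX|\le K\big(\sqrt{\operatorname{Var}(X)\log n}+u\log n\big).\tag{2}$$

The same bound holds in spectral norm for sums of independent centred symmetric $n\times n$ matrices of norm at most $u$, with $\|\mathbb EX^2\|_2$ in place of the variance [16, Theorem 1.4].

## 3 Entrywise expansion of the PPR

We need an approximation that remains accurate when $\alpha$ is extremely close to one. Define

$$w=w(\alpha)=\frac{(1-\alpha)\,n}{\alpha\,k}.$$

**Theorem 1.** *There is a sequence $\eta\to0$ such that a.a.s., for all $\alpha\in(0,1)$ and all $i\notin\mathcal S$,*

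$$\pi_i(\alpha)=\frac{\alpha^2}{\mathrm{vol}}\Big(d_i+w(\alpha)\big(N_i+R_i(\alpha)\big)\Big),\qquad |R_i(\alpha)|\le\eta\,(1+\mu+N_i).$$

**Proof:** Define the column vectors

$$b=\Big(\frac{\mathrm{vol}}{n\,d_j}\,1\{j\in\mathcal S\}\Big)_j,\qquad x_\ell=P^\ell b-\frac kn\mathbf 1 .$$

Reversibility gives $(\nu P^\ell)_i=\frac{n\,d_i}{k\,\mathrm{vol}}(P^\ell b)_i$. Summing over $\ell$ yields the stated identity with

$$N_i+R_i(\alpha)=\sum_{s\in\mathcal S}A_{is}b_s+d_i\sum_{\ell\ge2}\alpha^{\ell-1}x_\ell(i).\tag{3}$$

By Lemma 1 below, $b_s=1+o(1)$ on $\mathcal S$, $d_i=(1+o(1))\bar d$, and $\bar d\,|x_2(i)|=o(1+\mu)$ for $i\notin\mathcal S$. By Lemma 2, $\bar d\sum_{\ell\ge3}|x_\ell(i)|=o(1+\mu)$. □

Let $\Pi$ be the matrix with entries $\Pi_{ij}=d_j/\mathrm{vol}$, and let $Q=P-\Pi$.

**Lemma 1.** *There is a sequence $\eta_1\to0$ such that, with $\delta=\eta_1(1+\mu)/\bar d$, the following hold with probability at least $1-n^{-3}$.*

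*(a) Every node has degree within $\eta_1\bar d$ of $\bar d$ and has at most $\eta_1\bar d$ neighbours in $\mathcal C$.*

*(b) $\|Q\|_2\le1/2$.*

*(c) $\|x_2-\mathbf 1_{\mathcal S}/\bar d\|_\infty\le\delta$ and $\|x_3\|_\infty\le\delta$.*

**Proof:** Part (a) follows from (2), since $mq=o(\bar d)$ and $\log n=o(\bar d)$.

The matrix form of (2) gives $\|A-\mathbb EA\|_2=O(\sqrt{\bar d\log n})=o(\bar d)$. Also, $\|\mathbb EA-p\mathbf 1\mathbf 1^T\|_2\le(m+1)q=o(\bar d)$. By (a), both $P$ and $\Pi$ are therefore within $o(1)$ of $\mathbf 1\mathbf 1^T/n$. This proves (b).

By (a), $\bar d^{\,2}(P^2b)_i=(1+o(1))\big(d_i1\{i\in\mathcal S\}+W_i\big)$, where

$$W_i=\sum_jA_{ij}\sum_{s\in\mathcal S\setminus\{i\}}A_{js}.$$

Condition on the edges at $i$, and suppose they satisfy (a). Then $W_i$ is a sum of independent variables in $[0,2]$, one for each pair of nodes not containing $i$. Each neighbour of $i$ outside $\mathcal C$ contributes $\mu+O(p)$ to its mean. Each of the $o(\bar d)$ neighbours in $\mathcal C$ contributes at most $\rho\mu$. So (2) gives $W_i=\mu\bar d+o((1+\mu)\bar d)$.

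Since $k/n=\mu/\bar d$, we obtain $\bar d\,x_2(i)=1\{i\in\mathcal S\}+o(1+\mu)$. Finally, $x_3=Px_2$, and $\|P\mathbf 1_{\mathcal S}\|_\infty=o(1)$ by (a). □

Call a graph *good* if it satisfies (a)–(c). The next lemma controls all longer walks together, without any help from the factors $\alpha^\ell$.

**Lemma 2.** *Let $z=\sum_{\ell\ge3}|x_\ell|$, with absolute values taken entrywise. Then a.a.s.*

$$\|z\|_\infty\le K\big(\delta+\sqrt{\delta/\bar d}\,\big)=o\big((1+\mu)/\bar d\big).$$

**Proof:** Since $\Pi b=\frac kn\mathbf 1$ and $\Pi P=\Pi$, we have $x_{\ell+1}=Px_\ell=Qx_\ell$. In a good graph it follows that

$$\|z\|_2\le2\sqrt n\,\delta,\qquad \|z\|_1\le2n\delta,\qquad z\le\delta\mathbf 1+Pz.\tag{4}$$

For each $i$, form $G^{(i)}$ by independently resampling all pairs that contain $i$. This graph has the law of $G$ and is independent of row $i$ of $A$. A.a.s. $G$ and all the $G^{(i)}$ are good. We work on this event and mark the quantities of $G^{(i)}$ with a prime.

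We first compare $z$ with $z'$. Apart from row $i$, at most $K\bar d$ rows of $P$ change, each by at most $K/\bar d$ in $L^1$. Moreover,

$$\sum_j|d_j-d_j'|\le K\bar d,\qquad |b_s-b_s'|\le \frac Kn+\frac{K|d_s-d'_s|}{\bar d}.$$

Consequently,

$$\sum_{j,l}|P_{jl}-P'_{jl}|+\sum_{j,l}|\Pi_{jl}-\Pi'_{jl}|+\|b-b'\|_1\le K.\tag{5}$$

The column sums of $P'$ and the entries of $P^\ell b$ are at most $2$. Three applications of (5) thus give $\|x_3-x_3'\|_1\le K$. Since $\|x_3-x_3'\|_\infty\le2\delta$, we get $\|x_3-x_3'\|_2\le K\sqrt\delta$.

Next,

$$x_{\ell+1}-x'_{\ell+1}=Q'(x_\ell-x_\ell')+(Q-Q')x_\ell ,$$

and (5) implies $\sum_{\ell\ge3}\|(Q-Q')x_\ell\|_1\le K\|z\|_\infty$. Summing over $\ell$ and using $\|Q'\|_2\le1/2$, we find

$$\|z-z'\|_2\le\sum_{\ell\ge3}\|x_\ell-x'_\ell\|_2\le K\big(\sqrt\delta+\|z\|_\infty\big).\tag{6}$$

For a deterministic $\tau>0$, put $v_j=\min(z_j',\tau)$. Since $e^u\le1+2u$ on $[0,1]$,

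$$\mathbb E\Big[e^{\sum_jA_{ij}v_j/\tau}\,\Big|\,G^{(i)}\Big]\le e^{2q\|v\|_1/\tau}.$$

Apply (4) to $G^{(i)}$. By Markov's inequality and a union bound, a.a.s.

$$\sum_jA_{ij}v_j\le4\rho\bar d\delta+3\tau\log n$$

for all $i$ and all $\tau\in\{\delta,2\delta,\dots,n\delta\}$.

By (4), we can pick $\tau$ in this set with $\|z\|_\infty\le\tau\le\|z\|_\infty+\delta$. Then $z\le v+|z-z'|$ entrywise, so the Cauchy–Schwarz inequality gives

$$d_i(Pz)_i\le4\rho\bar d\delta+3\tau\log n+\sqrt{d_i}\,\|z-z'\|_2 .$$

Together with (4) and (6), this yields

$$\|z\|_\infty\le K\delta+K\sqrt{\delta/\bar d}+K\Big(\frac{\log n}{\bar d}+\frac1{\sqrt{\bar d}}\Big)\|z\|_\infty .$$

The last coefficient tends to zero, which completes the proof. □

## 4 The error-optimal damping factor

For a non-seed node, let $Y_i=d_i-N_i-(n-k-1)p$. This is a shifted count of its non-seed neighbours, so it is independent of $N_i$. An outer node has $\mathbb EN_i=\mu$ and $\mathbb EY_i=0$. An inner node has $\mathbb EN_i=\rho\mu$ and $\mathbb EY_i=M$, where

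$$M=(m-k-1)(q-p)\le\beta\bar d,\qquad \beta M=\lambda+o(H).$$

In both cases $\operatorname{Var}Y_i=(1+o(1))\bar d$. Expanding the Bernoulli moment generating functions gives, uniformly for bounded $s$,

$$\log\mathbb Ee^{sN_i}=(e^s-1)\mathbb EN_i+o(\mu),\qquad \log\mathbb Ee^{sH(Y_i-\mathbb EY_i)/\sigma}=\frac{s^2H}2+o(H).\tag{7}$$

Our lower bounds rest on the sets

$$U_0(r,y)=\{i\text{ outer}:N_i\ge r,\ Y_i\ge y\},\qquad U_1(r,y)=\{i\text{ inner}:N_i\le r,\ Y_i\le y\}.$$

With $h(u)=u\log u-u+1$ and $h(0)=1$, put

$$F_0(r,y)=\mu\,h\Big(\frac r\mu\Big)+\frac{y^2}{2\bar d},\qquad F_1(r,y)=\rho\mu\,h\Big(\frac r{\rho\mu}\Big)+\frac{(\beta\bar d-y)^2}{2\bar d}.$$

**Lemma 3.** *(a) Let $y=O(\sigma)$. Suppose that either $\mu\to\infty$ and $r=\Theta(\mu)$, or $\mu=O(1)$ and $r=0$. Then*

$$\mathbb E|U_0(r,y)|\ge n\,e^{-F_0(r,y)-o(H)},\qquad \mathbb E|U_1(r,y)|\ge m\,e^{-F_1(r,y)-o(H)}.$$

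*(b) For all $r,y$, each of these sets $U$ satisfies $\operatorname{Var}|U|\le2\mathbb E|U|$. In particular, $|U|/\mathbb E|U|\to1$ in probability whenever $\mathbb E|U|\to\infty$.*

**Proof:** The Gärtner–Ellis theorem [9, Theorem 2.3.6] states that if the scaled log-moment generating functions converge to a finite differentiable function on $\mathbb R$, then a large deviation principle holds with its Legendre transform as the rate. By (7), it applies to $(Y_i-\mathbb EY_i)/\sigma$ at speed $H$. If $\mu\to\infty$, it also applies to $N_i/\mu$ at speed $\mu$. If $\mu=O(1)$, then $\mathbb P(N_i=0)$ is bounded away from zero. Independence and $M\le\beta\bar d$ now give (a).

For (b), let $\chi_{ij}$ be $A_{ij}$ standardized to mean zero and variance one, and put $c_{ij}=\mathbb E[1\{i\in U\}\chi_{ij}]$. Given $A_{ij}$, the events $\{i\in U\}$ and $\{j\in U\}$ are independent, and $\mathbb P(i\in U\mid A_{ij})=\mathbb P(i\in U)+c_{ij}\chi_{ij}$. Their covariance is therefore $c_{ij}c_{ji}\le(c_{ij}^2+c_{ji}^2)/2$. Bessel's inequality gives $\sum_jc_{ij}^2\le\mathbb P(i\in U)$. Summing over $i$ proves (b). □

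Say that $U_0$ *beats* $U_1$ if every node of $U_0$ has a strictly larger score than every node of $U_1$. Then either all of $U_0$ is selected or none of $U_1$ is. So there are at least $\min(|U_0|,|U_1|)$ mistakes.

Let $i\in U_0(r,y)$ and $j\in U_1(r',y')$, where $r,r'=O(1+\mu)$. Theorem 1 gives, for all $\alpha$,

$$\frac{\mathrm{vol}}{\alpha^2}(\pi_i-\pi_j)\ge y-y'+(1+w)(r-r')-w\cdot o(1+\mu).\tag{8}$$

We can now state the main result. Its lower bound holds for all $\alpha$ at once, so it covers even a damping factor chosen with knowledge of the true community.

**Theorem 2.** *Let $\alpha^*$ be given by (1), and fix $\varepsilon>0$.*

*(a) A.a.s., $\mathcal E(\alpha^*)\le e^{-J+\varepsilon H}$.*

*(b) If $J\le(1-\varepsilon)\log m$, then a.a.s.*

$$\inf_{0<\alpha<1}\mathcal E(\alpha)\ge\min\Big\{e^{-J-\varepsilon H},\ \frac{knp}{4m}\Big\}.$$

**Proof:** Let $t$ attain the maximum that defines $J$.

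(a) Put

$$T_i=N_i\log\rho-(\rho-1)\mu+\beta Y_i-\lambda/2 .$$

This is the log-likelihood ratio of $(N_i,Y_i)$ in the Poisson–Gaussian approximation. We have $\beta w(\alpha^*)=\log\rho$ and $\beta\to0$. By Theorem 1, $\pi(\alpha^*)$ therefore orders the non-seed nodes in the same way as a score $\tilde T_i$ lying between the two values

$$T_i^\pm=T_i\pm\eta'(1+\mu+N_i),\qquad \eta'\to0 .$$

By (7), for bounded $s$, $\log\mathbb Ee^{sT_i^\pm}$ equals $\psi(s)+o(H)$ for outer nodes and $\psi(s+1)+o(H)$ for inner nodes. Chernoff's bound with $s=t$ and $s=t-1$, respectively, gives

$$\mathbb E\,\#\{i\text{ outer}:T_i^+\ge L\}\le n\,e^{\psi(t)-tL+o(H)}=m\,e^{-J+o(H)},$$

$$\mathbb E\,\#\{i\text{ inner}:T_i^-<L\}\le m\,e^{\psi(t)+(1-t)L+o(H)}=m\,e^{-J+o(H)}.$$

Either all selected nodes have $\tilde T_i\ge L$, or all unselected non-seed nodes have $\tilde T_i<L$. So one of these two counts bounds the number of mistakes. Markov's inequality gives (a).

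(b) Put $r_t=\rho^t\mu$ and $y_t=t\beta\bar d$. Direct calculation shows that

$$F_0(r_t,y_t)=t\psi'(t)-\psi(t),\qquad F_1(r_t,y_t)=(t-1)\psi'(t)-\psi(t).$$

Since $\psi'(0)<0$, we have $t>0$. Thus either $\psi'(t)=L$, or $t=1$ and $\psi'(1)\le L$. In both cases,

$$F_0(r_t,y_t)\le J+L,\qquad F_1(r_t,y_t)=J.\tag{9}$$

The hypothesis implies $H=O(\log m)$. Hence $m\,e^{-J-K\gamma H}\to\infty$ for a sufficiently small constant $\gamma>0$. By passing to subsequences, it is enough to treat two cases.

*Case $\mu\to\infty$.* By (8), $U_0(r_t+\gamma\mu,y_t)$ beats $U_1(r_t,y_t)$ for every $\alpha$. By (9) and Lemma 3, a.a.s. both sets have at least $m\,e^{-J-K\gamma H}$ nodes.

*Case $\mu=O(1)$.* Now $\mu=o(H)$. By (9) and Lemma 3, a.a.s. both $U_1(0,y_t)$ and $U_0(0,y_t+\gamma\sigma)$ have at least $m\,e^{-J-K\gamma H}$ nodes. If $w\le2\sigma$, the second set beats the first by (8).

If $w>2\sigma$, then $U_0(1,0)$ beats $U_1(0,y_t)$, because $y_t\le\sigma$. An outer node has $\mathbb P(N_i\ge1)\ge1-e^{-\mu}$, and $\mathbb P(Y_i\ge0)\to1/2$ by the central limit theorem. Lemma 3(b) therefore gives, a.a.s.,

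$$|U_0(1,0)|\ge\tfrac14\min(n,knp).\tag{10}$$

Taking $\gamma$ small enough proves (b). □

Thus, when $knp\ge4m$ and $J\le(1-\varepsilon)\log m$, both $\mathcal E(\alpha^*)$ and $\inf_\alpha\mathcal E(\alpha)$ equal $e^{-J+o(J+L)}$ a.a.s. We also obtain two sharp thresholds. The first holds for every number of seeds, including $k=1$.

**Corollary 1.** *Fix $\varepsilon>0$.*

*(a) If $J\ge(1+\varepsilon)\log m$, then a.a.s. $\mathcal E(\alpha^*)=0$. If $J\le(1-\varepsilon)\log m$, then a.a.s. $\inf_\alpha\mathcal E(\alpha)>0$.*

*(b) If $\Delta\ge(1+\varepsilon)L$, then $\mathcal E(\alpha^*)\to0$ in probability. If $\Delta\le(1-\varepsilon)L$ and $knp=\omega(m)$, then $\inf_\alpha\mathcal E(\alpha)\to1$ in probability.*

**Proof:** If $J\ge(1+\varepsilon)\log m$, then $H=O(J)$, and Theorem 2(a) gives $\mathcal E(\alpha^*)<1/m$ a.a.s. The other half of (a) follows from Theorem 2(b).

If $\Delta\ge(1+\varepsilon)L$, then $\Delta-L=\Omega(H)$. Since $\psi''=O(H)$ on $[0,1]$, we have $J\ge s(\Delta-L)-Ks^2H$ for $s\in[0,1]$. So $J=\Omega(H)$, and Theorem 2(a) applies.

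Finally, let $\Delta\le(1-\varepsilon)L$, so that $H=O(L)$. Put $y=\beta\bar d+\gamma\sigma$ with $\gamma\in(0,1)$ small. An inner node has $Y_i\le y$ with probability tending to one. Also, $n\,e^{-\Delta-K\gamma H}=\omega(m)$. Along subsequences, we use (8) with the following sets.

- If $\mu\to\infty$, then $U_0((\rho+2\gamma)\mu,y)$ beats $U_1((\rho+\gamma)\mu,y)$.
- If $\mu\to\mu_0\in(0,\infty)$, then $U_0(r+1,y)$ beats $U_1(r,y)$ for any fixed integer $r\ge1$. Here $\mathbb P(N_i\ge r+1)$ is bounded away from zero, so $\mathbb E|U_0(r+1,y)|=\Omega(\mathbb E|U_0(0,y)|)$.
- If $\mu\to0$, then $U_1(0,y)$ is beaten by $U_0(0,y+\gamma\sigma)$ when $w\le3\sigma$, and by $U_0(1,0)$ otherwise.

By Lemma 3 and (10), each set $U_0$ above a.a.s. has $\omega(m)$ nodes. The set $U_1$ contains a fraction $1-o(1)$ of the inner nodes in the first and third cases. In the second it contains a fraction at least $1-\rho\mu_0/r-o(1)$, and $r$ is arbitrary. □

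## 5 Non-optimality of other choices

When seeds and degrees both carry a substantial part of the information, the constant in (1) cannot be changed.

**Theorem 3.** *For each $c\in(0,1)$ there is $\gamma=\gamma(c,\rho)>0$ with the following property. If $\min(\mu,\lambda,J)\ge cH$ and $J\le(1+\gamma)\log m$, then a.a.s.*

$$\mathcal E(\alpha)\ge e^{-(1-2\gamma)J}\quad\text{for all $\alpha$ with }\Big|\frac{w(\alpha)}{w(\alpha^*)}-1\Big|\ge c .$$

In particular, just above the exact recovery threshold, $\alpha^*$ succeeds and all these other values fail.

**Proof:** Keep $t,r_t,y_t$ as above. Since $cH\le J\le-\psi(t)\le KH\min(t,1-t)$, the point $t$ is bounded away from $0$ and $1$. Let $\zeta=w(\alpha)/w(\alpha^*)$, and let $s$ be the sign of $\zeta-1$. For a small constant $\theta>0$, put

$$u=\frac{s\theta H}{\log\rho},\qquad v=\frac{(s+c/2)\,\theta H}{\beta}.$$

Consider $U_0(r_t+u,y_t-v)$ and $U_1(r_t-u,y_t+v)$, which depend on $\alpha$ only through $s$. For these sets, $\beta$ times the right side of (8) is

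$$2\theta H\big(|\zeta-1|-c/2\big)-o\big((1+\zeta)H\big)>0 .$$

So the first set beats the second. Since $\mu,\lambda\ge cH$, Taylor expansion and (9) give

$$F_0(r_t+u,y_t-v)\le J+L-t\,c\theta H/2+K\theta^2H,$$

$$F_1(r_t-u,y_t+v)\le J-(1-t)\,c\theta H/2+K\theta^2H .$$

For small $\theta$, Lemma 3(a) shows that both sets have expected size at least $m\,e^{-(1-3\gamma)J}$, for some $\gamma=\gamma(c,\rho)\in(0,1/3)$. This tends to infinity when $J\le(1+\gamma)\log m$, and Lemma 3(b) finishes the proof. □

The customary choices behave as if the degrees carried no information, however large $\lambda$ is.

**Theorem 4.** *Fix $\alpha_0<1$. Consider the scores $\pi_i(\alpha)$ with $\alpha\le\alpha_0$ and the scores $\pi_i(\alpha)/d_i$ with $0<\alpha<1$. Set $\lambda=0$ in the definitions of $J$, $\Delta$ and $H$. Then both the upper and the lower bounds of Theorem 2 and Corollary 1 hold for the errors of all these scores simultaneously.*

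**Proof:** If $\alpha\le\alpha_0$, then $w=\Omega(\bar d/\mu)$, so $(d_i-\bar d)/w=o(\mu)$ by Lemma 1(a). By Theorem 1, $\pi_i(\alpha)$ orders the nodes as $N_i+R_i+(d_i-\bar d)/w$ does. For any $\alpha$, $\pi_i(\alpha)/d_i$ orders them as $(N_i+R_i)\bar d/d_i$ does. Each of these expressions is $N_i+o(1+\mu+N_i)$.

The proofs in Section 4 now apply with $Y_i$ deleted. For the upper bounds, use $T_i=N_i\log\rho-(\rho-1)\mu$. For the lower bounds, drop the conditions on $Y_i$ from $U_0$ and $U_1$, and replace the right side of (8) by $r-r'-o(1+\mu)$. Wherever the argument splits according to $w$, only the branch for large $w$ is needed. □

## 6 Optimization with respect to all walk weights

PPR is one member of the family of diffusions $\sum_{\ell\ge1}a_\ell\,\nu P^\ell$, where the weights $a_\ell\ge0$ are summable and not all zero [14, 15].

Suppose first that the weights are non-increasing and $a_2>0$. Then (3) holds with $a_\ell/a_1\le1$ in place of $\alpha^{\ell-1}$, and with $w=na_1/(k\sum_{\ell\ge2}a_\ell)$. The lower bounds of Section 4 therefore remain valid, and $\pi(\alpha^*)$ is optimal in this larger class too.

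Without monotonicity one can do better. We determine how much better in the regime where both seeds and degrees matter for exact recovery.

**Theorem 5.** *Suppose that $\mu=\Theta(\log n)$ and $\lambda=\Theta(\log n)$. Replace $\lambda$ by $\rho^2\lambda$ in the definitions of $J$ and $\Delta$. Then Theorem 2 and Corollary 1 hold with the infimum taken over all diffusions, and with $\pi(\alpha^*)$ replaced by*

$$\nu P^2+\frac km\cdot\frac{\log\rho}{\rho(\rho-1)}\,\nu P .\tag{11}$$

**Proof:** Here $\sigma=\Theta(\sqrt{\bar d\log n})=\Theta(\beta\bar d)$ and $\log n=o(\sigma)$. Put $g_\ell=\frac nkP^\ell b$, so that $(\nu P^\ell)_i=d_ig_\ell(i)/\mathrm{vol}$.

By Lemma 1(a), $g_1(j)=(1+o(1))N_j/\mu$. By (2), $\max_jN_j=O(\log n)$ a.a.s. Moreover,

$$\mathbb E\sum_j(N_j/\mu-1)^2=o(n),\qquad \mathbb E\sum_{j\in\mathcal C}|N_j/\mu-\rho|=o(m).$$

Hence, a.a.s.,

$$\|g_1\|_\infty\le K,\qquad \|g_1-\mathbf 1\|_2^2=o(n),\qquad \sum_{j\in\mathcal C}g_1(j)=(\rho+o(1))m .$$

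For $i\notin\mathcal S$, consider the resampled graph $G^{(i)}$ from Lemma 2. It has $g_1'(j)=(1+O(1/\bar d))g_1(j)$ for $j\ne i$, because the edges from $j$ to $\mathcal S$ are unchanged. Apply (2), conditionally on $G^{(i)}$, to $\sum_jA_{ij}(g_1'(j)-1)$. A.a.s., for all $i\notin\mathcal S$,

$$d_i(g_2(i)-1)=\sum_jA_{ij}(g_1(j)-1)=Z+(\rho-1)\beta\bar d\,1\{i\in\mathcal C\}+o(\sigma),$$

where $Z=p\sum_j(g_1(j)-1)$ does not depend on $i$.

The left side sums to zero over all nodes, and the seeds contribute $O(k\bar d)=o(n\sigma)$ to this sum. Therefore $Z=o(\sigma)$. Since $\|P\mathbf 1_{\mathcal C}\|_\infty=o(1)$ and $\|P\mathbf 1_{\mathcal S}\|_\infty=o(\sigma/\bar d)$, it follows that $\|g_3-\mathbf 1\|_\infty=o(\sigma/\bar d)$. As $P$ is stochastic, the same bound holds for all $\ell\ge3$.

Thus, up to a common shift and a positive factor, the score of a non-seed node is

$$a_1\frac nk(1+o(1))N_i+\Big(\sum_{\ell\ge2}a_\ell\Big)\big(Y_i+o(\sigma)\big)+a_2(\rho-1)\beta\bar d\,1\{i\in\mathcal C\},\tag{12}$$

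uniformly in the weights.

Put $\tilde Y_i=Y_i+(\rho-1)\beta\bar d\,1\{i\in\mathcal C\}$. This variable has the properties of $Y_i$ listed in Section 4, with $\rho\beta$ and $\rho^2\lambda$ in place of $\beta$ and $\lambda$. For the weights (11), the score (12) equals

$$\tilde Y_i+\frac{\log\rho}{\rho\beta}N_i+o(\sigma).$$

Since $\beta\sigma=O(H)$, the proof of Theorem 2(a) applies.

For arbitrary weights, (12) is at most

$$a_1\frac nk(1+o(1))N_i+\Big(\sum_{\ell\ge2}a_\ell\Big)\big(\tilde Y_i+o(\sigma)\big),$$

with equality for outer nodes. Use the sets from the cases $\mu\to\infty$ in Section 4, defined through $\tilde Y_i$, and raise the threshold $y$ in $U_0$ by $\gamma\sigma$. Then $U_0$ beats $U_1$ for all weights, and the bound on $|U_0|$ loses only a factor $e^{-K\gamma H}$. This gives the lower bounds. □

On the non-seed nodes, (11) is proportional to the law of two steps of a lazy walk with holding probability of order $k/m$.

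## 7 Examples and implications for local graph clustering

We take $\rho=2$ throughout this section.

**Seeds and degrees succeed only together.** Let $m=n^{3/4}$, $k=n^{1/2}$ and $p=0.4\,n^{-1/2}\log n$. In units of $\log n$, the two terms of $\Delta$ are about $0.155$ and $0.2$, while $L$ is $0.25$. By Theorem 4, the error tends to one for every fixed $\alpha<1$. Ranking by degrees alone fails too: Lemma 3 supplies $\omega(m)$ outer nodes whose degrees exceed those of almost all inner nodes. Yet Corollary 1 shows that the error tends to zero for $\alpha^*=1-(\log2+o(1))n^{-1/4}$.

**The mean-field choice can fail on an easy graph.** Let $p=\log^2(n)/n$, $k=\lceil1/p\rceil$ and $m=n/\log\log n$. Then $\mu\to1$ and $\lambda=\omega(\log n)$. So $\alpha^*$ recovers the community exactly, while the mean-field optimum of [4] has error tending to one.

The reason is visible in Theorem 1. The mean-field gap is asymptotically $\alpha(1-\alpha)(\rho-1)/n$, and it comes from the term $wN_i$. Enlarging this term also enlarges its Poisson noise, which then hides the degrees.

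**Comparison with reported experiments.** For $n=10^4$ and $m=2000$, the mean-field optimum is about $0.65$. Formula (1) gives $0.935$, $0.993$ and $0.9993$ for $k=200$, $20$ and $2$.

The tables in [4] report a PPR error of $0.35$ at $\alpha=0.85$ and of $0.044$ at $\alpha=0.99$. For degree-scaled approximate PPR, they report about $0.72$ at both values. This agrees qualitatively with Theorems 2 and 4, although $m/n=0.2$ is far from our limit and we have run no new simulations. That degree scaling can hurt was also observed on real networks in [13].

## 8 Conclusions and future research

For a small planted community, the restart probability should be proportional to the fraction of the community that is already known. With this choice, PPR adds the information in the seeds to the information in the degrees. With a fixed damping factor, or with degree scaling, it uses the seeds alone.

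One case of the lower bound remains open. When $knp=O(m)$, we have the sharp threshold for exact recovery, but we have not proved that $\Delta=L$ is the threshold for vanishing error. In that regime a typical node can be many steps from the seeds, and a finer expansion than Theorem 1 is needed.

It would also be useful to let $\rho$ vary with $n$, and to tune $\alpha$ from the graph when $\rho$ is unknown.

## References

1. E. Abbe, J. Fan, K. Wang, Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.* 48, 2020.
2. E. Abbe, C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *FOCS*, 2015.
3. R. Andersen, F. Chung, K. Lang. Local graph partitioning using PageRank vectors. *FOCS*, 2006.
4. K. Avrachenkov, A. Kadavankandy, N. Litvak. Mean field analysis of Personalized PageRank with implications for local graph clustering. arXiv:1806.07640.
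5. K. Avrachenkov, A. Kadavankandy, L. Ostroumova Prokhorenkova, A. Raigorodskii. PageRank in undirected random graphs. arXiv:1703.08057.
6. S. Banerjee, P. Deka, M. Olvera-Cravioto. PageRank Nibble on the sparse directed stochastic block model. arXiv:2303.06699.
7. F. Chen, Y. Zhang, K. Rohe. Targeted sampling from massive block model graphs with personalized PageRank. arXiv:1910.12937.
8. Y. Chen, J. Fan, C. Ma, K. Wang. Spectral method and regularized MLE are both optimal for top-$K$ ranking. *Ann. Statist.* 47, 2019.
9. A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
10. B. Hajek, Y. Wu, J. Xu. Recovering a hidden community beyond the Kesten–Stigum threshold in $O(|E|\log^*|V|)$ time. arXiv:1510.02786.
11. T. Haveliwala. Topic-sensitive PageRank: a context-sensitive ranking algorithm for web search. *IEEE Trans. Knowl. Data Eng.* 15, 2003.
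12. A. Kadavankandy, K. Avrachenkov, L. Cottatellucci, R. Sundaresan. The power of side-information in subgraph detection. arXiv:1611.04847.
13. I. Kloumann, J. Kleinberg. Community membership identification from small seed sets. *KDD*, 2014.
14. I. Kloumann, J. Ugander, J. Kleinberg. Block models and personalized PageRank. arXiv:1607.03483.
15. P. Li, E. Chien, O. Milenkovic. Optimizing generalized PageRank methods for seed-expansion community detection. arXiv:1905.10881.
16. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $n,\ m,\ k$ | sizes of the graph, the community and the seed set |
| $p,\ q=\rho p$ | edge probabilities in the background and in the community |
| $N_i,\ Y_i$ | number of seed neighbours; shifted number of other neighbours |
| $\bar d,\ \mu$ | $np$; $kp$ |
| $\beta,\ \lambda$ | $(\rho-1)m/n$; signal-to-noise ratio of the degrees, $\beta^2\bar d$ |
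| $L,\ H,\ \sigma$ | $\log(n/m)$; $\mu+\lambda+L$; $\sqrt{\bar dH}$ |
| $w(\alpha)$ | weight of a seed neighbour in the PPR |
| $J,\ \Delta$ | error exponent; information in $(N_i,Y_i)$ |
| $\mathcal E(\alpha)$ | fraction of inner nodes missed |
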